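# The Price of Sequential Extraction in Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qualitative factor analysis (QFA) fits a similarity matrix on $N$ units one Boolean factor at a time. We compare it with the best simultaneous fit by $m$ clusters with weights of either sign. Suppose that each step selects the best cluster or the best block joining two disjoint sets. Then each of the three QFA methods explains any fixed fraction, less than one, of the variance explained by that fit within $O(m\log m\cdot\min(m\log m,\log N))$ steps. Nothing is assumed about the data, the overlaps or the weights. The bound is optimal up to powers of $\log m$: for the two methods without refitting when $N\ge m^2$, and for the method with refitting when $N$ is at least exponential in $m/\log m$. The upper bound rests on a sharp inequality for subspaces spanned by Boolean vectors. The lower bound rests on fast multiplication of integers.

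**Keywords:** Additive clustering; Qualitative factor analysis; Greedy approximation; Boolean frames; Fast multiplication.

## Introduction

The additive clustering model of Shepard and Arabie (1979) represents similarities by a weighted sum of overlapping clusters. The clusters may be fitted together (Arabie and Carroll 1980) or extracted one at a time from successive residuals (Mirkin 1987, 1990). Mirkin proved that his three extraction methods, QFA-0, QFA-1 and QFA-2, converge, and he proposed stopping according to the shares of variance of the factors. Hansen, Jaumard, and Meyer (2000) showed how to solve a single step exactly. For rectangular tables, Depril, Van Mechelen, and Mirkin (2008) found that extraction can miss the underlying structure. These works do not say how many factors must be extracted to explain as much as the best $m$ clusters. The purpose of this article is to answer that question.

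We allow weights of either sign, as QFA does. We also admit as a factor a block joining two disjoint sets, which is a signed sum of three clusters. For steps that are solved exactly, the answer is
$$m\cdot\min(m,\log N)$$
up to powers of $\log m$. The upper bound holds for every matrix and all three methods. The lower bound holds for QFA-0 and QFA-1 when $N\ge m^2$, and for QFA-2 when $N\ge 2^{Cm/\log m}$. In particular, about $m^2$ steps suffice however many units there are, and the exponent 2 cannot be lowered.

The usual comparisons of greedy and optimal fits assume that the available factors are nearly orthogonal or well conditioned (Tropp 2004; Das and Kempe 2011). Clusters have neither property. Other guarantees depend on the sum of the absolute weights (DeVore and Temlyakov 1996; Barron, Cohen, Dahmen, and DeVore 2008), which cancellation can make arbitrarily large. The cut decompositions of Frieze and Kannan (1999) and of Bodwin and Vempala (2019) control the error in the cut norm rather than in least squares.

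The best bound that we can derive from the literature is $O(m\log^2N)$. It comes from rounding singular vectors to Boolean vectors (Bollobás and Nikiforov 2004; Bilu and Linial 2006; Deshpande, Kannan, and Srivastava 2012). For $m\le N$ our bound is never of larger order, and it stops growing with $N$.

The exposition has six parts. Part 1 describes the model and the methods. Part 2 proves the inequality for Boolean subspaces. Part 3 compares one factor with $m$ clusters. Part 4 bounds the number of steps, also for a step that takes polynomial time. Part 5 shows that a product of two $b$-bit variables costs only $O(b\log b)$ Boolean terms. Part 6 uses this to construct the matrices on which extraction is slow.

## 1. The Model and the QFA Methods

Similarity matrices are symmetric, and their diagonals are excluded and treated as zero. We write $(A,B)=\sum_{i\ne j}a_{ij}b_{ij}$ and $|A|^2=(A,A)$. The Boolean vector of a set $S$ is $1_S$, a prime denotes transposition, and $Y(S,T)=1_S'Y1_T$. Logarithms are binary. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

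The *cluster* $R_S$, for $|S|\ge2$, has ones on the pairs inside $S$. The cluster of all units is $J$. For disjoint nonempty $S$ and $T$, the *block*
$$R_{S,T}=R_{S\cup T}-R_S-R_T$$
has ones on the pairs joining $S$ to $T$. (A set with fewer than two units contributes zero.) A *factor* is a cluster or a block, so $K$ factors give an additive clustering with at most $3K$ clusters.

An *$m$-cluster model* is a matrix
$$X=\sum_{t=1}^m\lambda_tR_{S_t}+\mu J$$
with arbitrary real $\lambda_t$ and $\mu$. Let $A$ be the data with their mean subtracted, and put
$$E_m=\max_X\left(|A|^2-|A-X|^2\right).$$
An optimal $X$ is an orthogonal projection of $A$, so $E_m=|X|^2$.

For a factor $R$ let $D=R/|R|$. For $R\ne J$ let $\bar D$ be the unit vector obtained by subtracting the mean from $R$ and normalizing. Starting from $A^0=A$, Mirkin's methods proceed as follows.

- **QFA-0** selects $D$ maximizing $|(A^t,D)|$ and sets $A^{t+1}=A^t-(A^t,D)D$.
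- **QFA-1** does the same with $\bar D$ in place of $D$. This amounts to fitting $\lambda R+\mu$.
- **QFA-2** selects as QFA-1 does, and then refits all weights. Thus $A^{t+1}$ is the residual of $A$ after projection on all the selected $\bar D$.

The part explained by $K$ steps is $V_K=|A|^2-|A^K|^2$.

Two measures of the best single factor will be used:
$$\gamma(Y)=\max_R\frac{|(Y,R)|}{|R|},\qquad \delta(Y)=\max_{S,T}\frac{|Y(S,T)|}{\sqrt{|S||T|}}.$$
In the second, $S$ and $T$ may overlap. With $W=S\cap T$ we have, off the diagonal,
$$1_S1_T'+1_T1_S'=R_{S\setminus T,\,T}+R_{W,\,T\setminus S}+2R_W. \tag{1}$$

**Lemma 1** *If $Y(S,T)\ne0$, one of the factors in (1) satisfies $|(Y,R)|/|R|\ge |Y(S,T)|/\sqrt{2|S||T|}$. Moreover, $\delta(Y)/\sqrt2\le\gamma(Y)\le\sqrt2\,\delta(Y)$.*

*Proof* The three factors have squared norms $2n_1$, $2n_2$ and at most $n_3$, where $n_1+n_2+n_3=|S||T|$. If $g$ is the largest of their three ratios, then
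$$2|Y(S,T)|\le g\left(\sqrt{2n_1}+\sqrt{2n_2}+2\sqrt{n_3}\right)\le g\sqrt{8|S||T|}.$$
This gives the first assertion and the lower bound on $\gamma$. The upper bound follows from $|R_{S,T}|^2=2|S||T|$ and $|R_S|^2\ge|S|^2/2$. Q.E.D.

We also need the standard decomposition of a vector $x$ into its *level sets* $S_\tau^\pm=\{i:\pm x_i>\tau\}$:
$$x=\int_0^\infty\left(1_{S_\tau^+}-1_{S_\tau^-}\right)d\tau .$$

**Lemma 2** *If $x$ is a unit vector supported on $I$, then*
$$\int_0^\infty\left(|S_\tau^+|^{1/2}+|S_\tau^-|^{1/2}\right)d\tau\le C\sqrt{\log\left(2|I|\max_i x_i^2\right)}.$$

*Proof* Let $n(\tau)$ count the $i$ with $|x_i|>\tau$. The integrand is at most $\sqrt{2n(\tau)}$, and $\int 2\tau\, n(\tau)\,d\tau=1$. The range $\tau\le|I|^{-1/2}$ contributes at most $\sqrt2$. On the rest of the range, which ends at $\max|x_i|$, apply the Cauchy–Schwarz inequality to $\sqrt{\tau n(\tau)}\cdot\tau^{-1/2}$. Q.E.D.

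## 2. Boolean Frames

Throughout this part, $V\subseteq\mathbb R^N$ is spanned by $m$ Boolean vectors and $P$ is the orthogonal projection on $V$. The spanning vectors may be almost linearly dependent. We show that $P$ is nevertheless dominated by a small positive combination of other Boolean vectors.

The first lemma is a determinant argument of the kind used for online leverage scores (Cohen, Musco, and Pachocki 2016; Woodruff and Yasuda 2022). Related bounds of order $m\log m$ appear in a lemma of Goemans (see Radzik 1998) and in Hambardzumyan, Lovett, and Shirley (2025).

**Lemma 3** *Let $\zeta_1,\dots,\zeta_k\in\{0,1\}^m$. Suppose that for each $i$ there is a linear functional $f_i$ with $f_i(\zeta_i)\ne0$ and*
$$\sum_{j<i}f_i(\zeta_j)^2\le4f_i(\zeta_i)^2.$$
*Then $k\le Cm\log 2m$.*

*Proof* Let the vectors have rank $d$. Keeping $d$ suitable coordinates, we may assume that they span $\mathbb R^d$. Let $\mathcal B$ be the set of the $d$ indices at which the rank of the sequence increases, and put
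$$M_i=\sum_{j\le i}\zeta_j\zeta_j'+\sum_{j\in\mathcal B,\;j>i}\zeta_j\zeta_j' .$$
The matrix $M_0$ is integral and positive definite, so $\det M_0\ge1$. For $i\in\mathcal B$ we have $M_i=M_{i-1}$.

For $i\notin\mathcal B$, change $f_i$ so that it vanishes on the $\zeta_j$ with $j\in\mathcal B$, $j>i$, while keeping its values on $\zeta_1,\dots,\zeta_i$. The hypothesis then gives $\zeta_i'M_{i-1}^{-1}\zeta_i\ge1/4$, and hence $\det M_i\ge\frac54\det M_{i-1}$.

Hadamard's inequality gives $\det M_k\le k^d$. Thus $(5/4)^{k-m}\le k^m$, which implies the claim. Q.E.D.

**Lemma 4** *There are weights $\theta_i\in\{1,\frac12,\frac14,\dots\}$ with $\sum_i\theta_i\le Cm\log2m$ such that*
$$v_i^2\le\sum_{j:\;\theta_j\le\theta_i}\theta_jv_j^2\qquad\text{for all }i\text{ and all }v\in V. \tag{2}$$

*Proof* Start at a power of two $\theta\le1/N$ and double it until it reaches 1. At level $\theta$, call a set $H$ of units that have no weight yet *admissible* if
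$$v_i^2\le\sum_{j\text{ already weighted}}\theta_jv_j^2+\theta\sum_{j\in H}v_j^2\qquad(i\in H,\ v\in V).$$
A union of admissible sets is admissible. Give the weight $\theta$ to the largest admissible set $I_\theta$. At level 1 all remaining units are accepted, so every unit gets a weight and (2) holds. The lowest level has total weight at most 1.

To bound the other levels, take any nonempty $H\subseteq I_{2\theta}$. The set $I_\theta\cup H$ was not admissible at level $\theta$, and the failure cannot occur at a unit of $I_\theta$. So some $i\in H$ and $v\in V$ satisfy
$$v_i^2>\sum_{j:\;\theta_j\le\theta}\theta_jv_j^2+\frac12\sum_{j\in H}\theta_jv_j^2 .$$
Starting from $H=I_{2\theta}$, place such an $i$ last, remove it from $H$, and repeat. Order the levels by increasing weight. In the resulting order $\prec$, every unit $i$ above the lowest level has a *witness* $v\in V$ with
$$\sum_{j\prec i}\theta_jv_j^2<2v_i^2.$$

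Now sample each unit $j$ independently with probability $\theta_j$. Call a unit $i$ above the lowest level *good* if it is sampled and its witness satisfies
$$\sum_{j\prec i,\ j\text{ sampled}}v_j^2\le4v_i^2.$$
By Markov's inequality and independence, $i$ is good with probability at least $\theta_i/2$.

In every outcome, the rows of the Boolean spanning matrix at the good units satisfy the hypothesis of Lemma 3. Taking expectations gives $\frac12(\sum_i\theta_i-1)\le Cm\log2m$. Q.E.D.

**Theorem 1** *There are numbers $c_S\ge0$ with $\sum_Sc_S|S|\le Cm\log2m$ such that*
$$|Py|^2\le\sum_Sc_S\,(1_S'y)^2\qquad\text{for all }y\in\mathbb R^N. \tag{3}$$

*Proof* For each level $\theta$ of Lemma 4 define a quadratic form on $V$ by
$$q_\theta(v)=\theta^{-1}\sum_{j:\;\theta_j\le\theta}\theta_jv_j^2 .$$
Summing a geometric series gives $\sum_\theta q_\theta(v)\le2|v|^2$.

By (2), $v_i^2\le\theta q_\theta(v)$ for $i\in I_\theta$. Choose linear coordinates $\alpha_\theta(v)$ with $|\alpha_\theta(v)|^2=q_\theta(v)$. Then $v_i=\sqrt\theta\,a_i'\alpha_\theta(v)$ for some vectors $a_i$ with $|a_i|\le1$. The Cauchy–Schwarz inequality yields
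$$(y'v)^2\le2|v|^2\sum_\theta\theta\,\Big|\sum_{i\in I_\theta}y_ia_i\Big|^2 .$$

We finish by Gaussian sign rounding, as in Nesterov (1998). Extend each $a_i$ to a unit vector $\hat a_i$ by one more coordinate. Let $g$ be a standard Gaussian vector and put $\sigma_i=\operatorname{sign}(\hat a_i'g)$. Since $\mathbb E\,\sigma_ig=\sqrt{2/\pi}\,\hat a_i$, Bessel's inequality gives
$$\Big|\sum_{i\in I_\theta}y_ia_i\Big|^2\le\frac\pi2\,\mathbb E\Big(\sum_{i\in I_\theta}y_i\sigma_i\Big)^2\le\pi\,\mathbb E\left[(1_{S_\theta}'y)^2+(1_{T_\theta}'y)^2\right].$$
Here $S_\theta$ and $T_\theta$ are the parts of $I_\theta$ on which $\sigma_i$ is positive and negative.

Maximizing over unit vectors $v\in V$ gives (3), with $\sum_S c_S|S|=2\pi\sum_i\theta_i$. Q.E.D.

Theorem 1 has a direct meaning for a rectangular table $Y$ with $N$ rows, the setting of Mirkin (1990). If each cluster has an arbitrary profile over the variables, then $m$ clusters explain the sum of squares of $PY$. A single cluster $S$ explains $|Y'1_S|^2/|S|$.

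**Theorem 2** *In any rectangular table, $m$ clusters explain at most $Cm\log2m$ times as much as the best single cluster. The order $m\log m$ is attained by tables with one column. Hence Theorem 1 is sharp up to the constant.*

*Proof* For the upper bound, sum (3) over the columns of $Y$.

The example uses the Walsh functions $\chi_B$ on $\{-1,1\}^d$, in the manner of Lindström (1965) and Håstad (1994). List the sets $B\subseteq\{1,\dots,d\}$ by increasing size. Put $w_\emptyset=1$, and let $w_B$ be $2^{|B|+1}$ times the preceding weight. Then $w_B$ is at least the sum of all earlier weights.

For $0\le j\le|B|$, let $B_j$ consist of the first $j$ elements of $B$. The function
$$f_{B,j}=\chi_B\prod_{i\in B_j}\frac{1+x_i}2=2^{-j}\sum_{F\subseteq B_j}\chi_{B\setminus F}$$
takes the values $0,\pm1$. The mean of its product with $\sum_Bw_B\chi_B$ lies between $2^{-j}w_B$ and $2^{1-j}w_B$. The numbers $2^{-j}w_B$ are $k\ge d2^{d-1}$ distinct powers of two.

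Use the $f_{B,j}$ as the rows of a matrix, and split each column into its positive and negative parts. This gives $m=2^{d+1}$ Boolean columns. After scaling, their span contains a vector whose $k$ entries lie in intervals $[2^{-e},2^{1-e}]$ with distinct integers $e\ge0$.

Repeat the row with exponent $e$ exactly $4^e$ times. The resulting vector $y$ is fitted exactly by $m$ clusters, and $|y|^2\ge k$. On the other hand, every $S$ satisfies
$$1_S'y\le2\sum_e2^{-e}\min(|S|,4^e)\le8\sqrt{|S|}.$$
The ratio is therefore at least $k/64\ge cm\log m$. Other values of $m$ follow by rounding down to a power of two. Q.E.D.

## 3. One Factor Compared with $m$ Clusters

We return to similarity matrices. For a sufficiently large absolute constant $C$, put
$$\Lambda^2=C\,m\log2m\cdot\min(m\log2m,\ \log N). \tag{4}$$

**Theorem 3** *For every similarity matrix $Y$ and every $m$-cluster model $X$,*
$$(Y,X)\le\Lambda\,|X|\,\gamma(Y). \tag{5}$$
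*In particular, no $m$-cluster model explains more than $\Lambda^2$ times as much of $|Y|^2$ as the best single factor.*

*Proof* We first supply a diagonal. Count $J$ as one more cluster, and let $\tilde X=\sum_t\lambda_t1_{S_t}1_{S_t}'$, diagonal included. Let $Q$ be the projection on the span of the $1_{S_t}$.

From $\tilde X=Q\tilde X$ and $\sum_{j\ne i}q_{ij}^2=q_{ii}(1-q_{ii})$ we obtain
$$\tilde x_{ii}^2\le\sum_{j\ne i}x_{ij}^2\qquad\text{whenever }q_{ii}\le\tfrac12 .$$
The trace of $Q$ is at most $m+1$, so at most $2(m+1)$ units have $q_{ii}>1/2$. Set the diagonal entries of $\tilde X$ at these units to zero, and add their singletons to the spanning vectors.

The resulting matrix $\hat X$ agrees with $X$ off the diagonal and has Frobenius norm at most $\sqrt2|X|$. It satisfies $\hat X=P\hat XP$, where $P$ projects on a span of at most $3(m+1)$ Boolean vectors. Since $Y$ has zero diagonal,
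$$(Y,X)\le\sqrt2\,|X|\,\|PYP\|_F .$$

Let $\kappa=\sum_S c_S|S|=O(m\log2m)$ be given by Theorem 1. Applying (3) to the columns of $YP$ gives
$$\|PYP\|_F^2\le\sum_Sc_S\,|PY1_S|^2 .$$
We bound each term in two ways. A second application of (3) gives
$$|PY1_S|^2\le\kappa\,\delta(Y)^2|S|.$$
Lemma 2, applied to the unit vector in the direction of $Y1_S$, gives
$$|PY1_S|^2\le|Y1_S|^2\le C\,\delta(Y)^2|S|\log N.$$
Thus $\|PYP\|_F^2\le C\kappa\min(\kappa,\log N)\,\delta(Y)^2$, and Lemma 1 gives (5).

The last assertion follows because $|Y|^2-|Y-X|^2\le(Y,X)^2/|X|^2$. Q.E.D.

Applied to a residual matrix, Theorem 3 justifies stopping by factor shares. If the best next factor has a small share, then no $m$ clusters together have a share more than $\Lambda^2$ times as large, whatever their overlaps and weights.

Blocks cannot be dispensed with in (5). A star with $n$ rays is the difference of two clusters and has squared norm $2n$, but every cluster $R$ has $(Y,R)^2/|R|^2<4$.

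The difficulty in the theorem comes entirely from cancellation. If all weights, including $\mu$, are nonnegative, then $|X|^2\ge\sum_t\lambda_t^2|R_{S_t}|^2+\mu^2|J|^2$, and (5) holds at once with $\Lambda^2=m+1$.

## 4. The Number of Steps

Once (5) is available, the number of steps follows from recursions of DeVore and Temlyakov (1996) and Barron et al. (2008). We give them in the form needed here.

**Theorem 4** *Let $0<\varepsilon<1$, and let each step be solved exactly over all clusters and blocks. For every similarity matrix,*
$$V_K\ge(1-\varepsilon)E_m$$
*holds for QFA-2 when $K\ge4\Lambda^2/\varepsilon$, and for QFA-0 and QFA-1 when $K\ge\Lambda^2/\varepsilon^5$.*

*Proof* Let $X$ be optimal, and assume $E=E_m>0$. Put $G^t=A-A^t$ and
$$e_t=|A^t|^2-|A-X|^2=E-V_t,\qquad u_t=e_t/E .$$
The $e_t$ do not increase, so we may assume that they stay positive.

Let $c_t$ be the absolute scalar product of $A^t$ with the unit vector selected next. Then $c_t\ge\gamma(A^t)$. For QFA-1 and QFA-2 this holds because $A^t$ is centered and centering shortens a factor. In all three methods $e_{t+1}\le e_t-c_t^2$.

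We have $|A^t|^2=(A^t,A-X)+(A^t,X-G^t)$, and the first term is at most $\frac12(|A^t|^2+|A-X|^2)$. Hence
$$e_t/2\le(A^t,X-G^t). \tag{6}$$

In QFA-2, $A^t$ is orthogonal to $G^t$. So (5) and (6) give
$$\gamma(A^t)\ge\frac{u_t\sqrt E}{2\Lambda}. \tag{7}$$
Therefore $u_{t+1}\le u_t-u_t^2/(4\Lambda^2)$, and $1/u_K\ge K/(4\Lambda^2)$.

For QFA-0 and QFA-1 put $b_t=\Lambda\sqrt E+\sum_{s<t}c_s$. The matrix $G^t$ is a combination of admissible unit vectors with coefficients $\pm c_s$. So (5) and (6) give $e_t\le2c_tb_t$. With $x=c_t/b_t$,
$$e_{t+1}\le e_t(1-x/2),\qquad b_{t+1}=b_t(1+x).$$
Positivity of $e_{t+1}$ forces $x<2$, and then $(1-x/2)^2(1+x)\le1$. Thus $e_t^2b_t\le E^2b_0$, which implies $c_t\ge u_t^3\sqrt E/(2\Lambda)$.

It follows that $u_{t+1}\le u_t-u_t^6/(4\Lambda^2)$. Each step therefore increases $u_t^{-5}$ by at least $5/(4\Lambda^2)$, and the claim follows. Q.E.D.

An exact step is a search over exponentially many factors. The following rule avoids that search. It adapts the rounding of Bilu and Linial (2006), with a loss that depends on the share of the best factor instead of on $N$.

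*The interval rule.* Order the units by the lengths of their rows in the residual $Y$. For every two intervals $I$ and $I^*$ of this order, compute a leading pair $x,y$ of singular vectors of the submatrix on $I\times I^*$. For every level set $S$ of $x$ and every level set $T$ of $y$, examine the three factors in (1). Select the best factor examined.

The rule uses polynomially many arithmetic operations and singular value decompositions.

**Theorem 5** *Let $0<\varepsilon<1$ and $\omega=E_m/|A|^2>0$. QFA-2 with the interval rule achieves $V_K\ge(1-\varepsilon)E_m$ as soon as*
$$K\ge C\,\Lambda^2\varepsilon^{-1}\log^2\frac{2m}{\varepsilon\omega}.$$

*Proof* Consider one step, and scale the residual so that $|Y|=1$. Let $w_i$ be the squared length of row $i$. Let $S,T$, of sizes $p,q$, attain $\delta=\delta(Y)\le1$. The set
$$I=\left\{i:\ \frac{\delta^2}{64p}\le w_i\le\frac{64}{\delta^2p}\right\}$$
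is an interval of the order. Define $I^*$ in the same way with $q$ in place of $p$.

The rows of $S$ below the lower limit have total squared length at most $\delta^2/64$. The rows above the upper limit number at most $\delta^2p/64$. Deleting either group changes $Y(S,T)$ by at most $\delta\sqrt{pq}/8$, and the same holds for the columns. So the submatrix on $I\times I^*$ has a singular value $\sigma\ge\delta/2$.

Its leading left singular vector satisfies $x_i^2\le w_i/\sigma^2$, and $|I|\le64p/\delta^2$. Therefore $|I|\max_i x_i^2\le C\delta^{-6}$. The same holds for $y$.

By Lemma 2, some pair of level sets has normalized sum at least $c\delta/\log(2/\delta)$ in absolute value. By Lemma 1, and after undoing the scaling, the rule gives
$$c_t\ge\frac{c\,\gamma(A^t)}{\log\left(2|A^t|/\gamma(A^t)\right)} .$$

Inequality (7) does not depend on how the earlier factors were selected. While $u_t>\varepsilon$, it bounds the denominator by $C\log(2m/(\varepsilon\omega))$. The recursion for QFA-2 in the preceding proof now applies, with $\Lambda$ multiplied by this quantity. Q.E.D.

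## 5. Clusters and Fast Multiplication

A lower bound requires a matrix that is short as a signed sum of clusters but slow to extract. We obtain it from a saving in the representation of products.

Let $M(b)$ be the least number of terms in an identity
$$xy=\sum_t\lambda_tf_t(x)g_t(y)\qquad(x,y=0,1,\dots,2^b-1),$$
where the $f_t$ and $g_t$ are Boolean functions and the $\lambda_t$ are real. Binary expansion gives $M(b)\le b^2$. The evaluation and interpolation scheme of Toom (1963) and Cook (1966) gives much less, because here the work done on each argument separately is free, and so is the final linear combination.

**Theorem 6** *$M(b)\le Cb\log2b$.*

*Proof* Let $b\le n\ell$. Write $x=p(2^\ell)$ and $y=q(2^\ell)$, where $p$ and $q$ are polynomials of degree less than $n$ whose coefficients are the digits in base $2^\ell$. Lagrange interpolation gives
$$xy=\sum_{j=0}^{2n-2}w_j\,p(j)\,q(j),$$
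with $w_j$ independent of $x$ and $y$. The number $p(j)$ depends only on $x$, and it is a nonnegative integer less than $2^\ell(2n)^n$. The same holds for $q(j)$ and $y$. Hence
$$M(b)\le2n\,M(b_1),\qquad b_1=\ell+\lceil n\log2n\rceil .$$

Take $n=\lfloor\sqrt b/\log b\rfloor$ and $\ell=\lceil b/n\rceil$. For large $b$,
$$\sqrt b\le b_1\le2\sqrt b\log b,\qquad 2nb_1\le2b\,(1+2/\log b).$$
Put $\varphi(b)=\log b-3\log\log b$. The bounds on $b_1$ give
$$2\varphi(b_1)\le\log b-4\log\log b+8.$$
So $2(1+2/\log b)\,\varphi(b_1)\le\varphi(b)$ for large $b$.

Choose $b_0$ so that $\varphi(b)\ge1$ and all these inequalities hold for $b\ge b_0$. Choose $C$ so that $M(b)\le Cb\varphi(b)$ for $b_0\le b\le b_0^2$. Induction extends this bound to all larger $b$. Q.E.D.

Mirkin compared QFA with the method of principal axes. Theorem 6 nearly determines how many clusters it takes to replace a principal component.

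**Theorem 7** *Let $r\ge2$ and $0<\varepsilon\le1/(10r)$. Every symmetric matrix of rank at most $r$ with entries in $[-1,1]$ is within $\varepsilon$, in every off-diagonal entry, of a signed sum of*
$$O\left(r\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\right)$$
*clusters. If $N\ge\max(r,\log(5/\varepsilon))$, some such matrix requires $cr\log(1/\varepsilon)$ clusters.*

*Proof* Choose a basis of columns with maximal volume. By Cramer's rule, the matrix is a sum of at most $r$ products $uv'$ in which all entries of $u$ and $v$ lie in $[-1,1]$. Split these vectors into positive and negative parts, and round them to $b=\lceil\log(2r/\varepsilon)\rceil$ bits. Each entry of the matrix changes by at most $\varepsilon$.

The rounded matrix is a combination of at most $4rM(b)$ matrices $1_S1_T'$. After symmetrization, (1) turns each of them into at most seven clusters.

For the lower bound put $d=\lfloor r/2\rfloor$. Consider the symmetric matrices that vanish except between a fixed set of $d$ units and its complement, with entries in $[0,1]$ that are multiples of $3\varepsilon$. They have rank at most $r$, and there are at least $(3\varepsilon)^{-dN/2}$ of them.

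There are at most $2^{mN}$ choices of $m$ clusters. By a volume argument in the maximum norm, the span of each choice approximates at most $(5/\varepsilon)^m\le2^{mN}$ of these matrices. Thus $2mN\ge(dN/2)\log(1/(3\varepsilon))$. Q.E.D.

## 6. Matrices That Need Many Steps

The example is a stepped version of the matrix $(ij)^{-1/2}$, which Nikiforov (2009) used to separate singular values from cut norms. What is new is that it consists of very few clusters.

Let $L=4^h$, where $h$ is a large absolute constant. Take disjoint sets $P_1,\dots,P_k$ and $Q_1,\dots,Q_k$ with $|P_a|=L^a$ and $|Q_b|=L^{k+b}$. For each *cell* $z=(a,b)$, let $U_z$ be the normalized block joining $P_a$ to $Q_b$. The $k^2$ matrices $U_z$ are orthonormal. Put
$$B_k=\sum_zU_z .$$

On $P_a\times Q_b$ the entry of $B_k$ is a fixed multiple of $2^{h(k-a)}\cdot2^{h(k-b)}$. By Theorem 6, $B_k$ is a combination of $M(hk)$ blocks, and so of $O(k\log2k)$ clusters.

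**Theorem 8** *For all sufficiently large $m$ and all $N\ge m^2$, there is a nonnegative similarity matrix that is exactly an $m$-cluster model and has the following property. Whichever clusters or blocks are selected, QFA-0 and QFA-1 satisfy*
$$\frac{V_K}{|A|^2}\le\frac{CK}{\Theta},\qquad \Theta=\frac m{\log m}\cdot\min\left(\frac m{\log m},\ \log N\right).$$

*Proof* Put
$$k=\left\lfloor c_2\min\left(\frac m{\log m},\log N\right)\right\rfloor,\qquad g=\left\lfloor\frac{c_1m}{k\log m}\right\rfloor.$$
Let $B$ consist of $g$ disjoint copies of $B_k$, with zeros elsewhere. Choose $c_1$ so that $B$ is a combination of at most $m$ clusters. Then choose $c_2\le c_1$ so that $L^{2k}\le N^{1/4}$. The copies occupy $O(N^{3/4})$ units, and $|B|^2=gk^2\ge c\Theta$.

Each copy has the form $(uv'+vu')/\sqrt2$, where $u=\sum_a1_{P_a}/\sqrt{|P_a|}$ and $v$ is defined likewise from the $Q_b$. Geometric summation gives
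$$1_S'u\le\sum_a\min\left(L^{a/2},\ |S|L^{-a/2}\right)\le4\sqrt{|S|},$$
and the same holds for $v$. If $S_i$ and $T_i$ are the parts of $S$ and $T$ in copy $i$, then
$$B(S,T)\le C\sum_i\sqrt{|S_i||T_i|}\le C\sqrt{|S||T|}.$$

Thus $\gamma(B)\le C$. Also, the constant part of $B$ has norm $(B,J)/|J|=O(N^{-1/4})$. So the centered matrix $A$ satisfies $\gamma(A)\le C$ and $|A|^2\ge c\Theta$.

A similar bound holds for centered factors. For any factor $R$, the matrix $J-R$ is a sum of at most four factors with disjoint supports. Since $(A,R)=-(A,J-R)$, we obtain
$$|(A,R)|\le2\gamma(A)\min(|R|,|J-R|).$$
After centering, $R$ has squared norm
$$\frac{|R|^2\,|J-R|^2}{|J|^2}\ge\frac12\min\left(|R|^2,|J-R|^2\right). \tag{8}$$
Hence $|(A,\bar D)|\le C$ for every factor other than $J$.

In both methods, $G=A-A^K$ is a combination of $K$ such unit vectors, with coefficients $\nu_j$ satisfying $\sum_j\nu_j^2=V_K$. Therefore
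$$V_K\le2(A,G)\le C\sum_j|\nu_j|\le C\sqrt{KV_K},$$
and $V_K\le CK$. Q.E.D.

This argument does not cover QFA-2, because refitting could produce large weights that cancel, as in Theorem 6. We show that on a single copy of $B_k$ this never happens.

**Theorem 9** *For all sufficiently large $m$ and all $N\ge2^{Cm/\log m}$, there is a nonnegative similarity matrix that is exactly an $m$-cluster model and on which QFA-2, with exact steps and any resolution of ties, satisfies*
$$\frac{V_K}{|A|^2}\le\frac{CK\log^2m}{m^2}.$$

*Proof* Take $B=B_k$ with $k=\lfloor c_1m/\log m\rfloor$, padded with zeros, and let $A$ be its centered version. Put $\eta=1/1000$.

*Factors of different sizes are nearly orthogonal.* The *type* of a block is the pair $(p,q)$ of the sizes of its two sets, with $p\le q$. The type of a cluster $R_S$ is $(|S|,|S|)$. For normalized factors $D$ and $D_1$ of types $(p,q)$ and $(p_1,q_1)$, put
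$$\Delta(D,D_1)=|\ln(p/p_1)|+|\ln(q/q_1)|.$$
Two blocks have at most $4\min(p,p_1)\min(q,q_1)$ common ones. The coefficient 4 becomes 2 for a block and a cluster, and 1 for two clusters. Dividing by the norms gives, in every case,
$$0\le(D,D_1)\le2e^{-\Delta(D,D_1)/2}.$$

Call $D_z$ a *representative* of the cell $z$ if $(D_z,U_z)\ge1/2$. Then $\Delta(D_z,U_z)\le\ln16$, and so $(D,D_z)\le8e^{-\Delta(D,U_z)/2}$ for every $D$.

The logarithms of the types of the cells form a grid with spacing $\ln L$. Let $z(D)$ be a cell nearest to $D$. If $h$ is large enough, geometric summation gives
$$\sum_{z\ne z(D)}(D,D_z)\le\eta \tag{9}$$
for every $D$ and every choice of one representative per cell. In particular, a representative $D$ of $z$ has $z(D)=z$.

*Centering is negligible.* A representative has $n_1\le2^{Ck}$ nonzero entries. Compare its cosine with a factor $R\ne J$ before and after both are centered.

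If $|R|^2\le N$, both matrices have density $O(1/N)$, and the cosine changes by $O(1/N)$. If $|R|^2>N$, we use the fact that $|J-R|^2\ge N$ for every factor other than $J$. By (8), both cosines are then $O(\sqrt{n_1/N})$.

With the constant in the condition on $N$ large enough, we therefore have
$$|(\bar D,\bar D_z)-(D,D_z)|\le\eta/k^2,\qquad|(\bar D,A)-(D,B)|\le\eta,\qquad |A|^2\ge k^2/2 .$$

*The course of the method.* We claim that for $K\le k^2$ the selected factors $D_1,\dots,D_K$ represent distinct cells $z_1,\dots,z_K$, and that
$$(D_j,U_{z_j})\ge1-12\eta,\qquad|\nu_j-1|\le18\eta,$$
where $A-A^K=\sum_j\nu_j\bar D_j$.

Assume this for some $K<k^2$. Let $D$ be any factor and let $z=z(D)$. By (9) and the bounds on centering, $(A^K,\bar D)$ differs by at most $6\eta$ from
$$\begin{cases}(U_z,D)&\text{if }z\text{ is unused},\\ (U_z-\nu_jD_j,\ D)&\text{if }z=z_j.\end{cases}$$

In the second case $|(A^K,\bar D)|\le\sqrt{24\eta}+24\eta<1/2$. Taking $D=U_z$ for an unused cell gives a value of at least $1-6\eta$. So the factor selected next belongs to an unused cell $z$, and it satisfies $(D,U_z)\ge1-12\eta$.

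It remains to check the refitted weights. In the normal equations, every right-hand side $(A,\bar D_j)$ is within $14\eta$ of 1. The matrix of these equations has unit diagonal, and the absolute values of the other entries in each row sum to at most $2\eta$. Hence $\max_j|\nu_j|\le2$, and then $|\nu_j-1|\le18\eta$. This proves the claim.

Finally, $V_K=\sum_j\nu_j(A,\bar D_j)\le2K$, so $V_K/|A|^2\le4K/k^2$. For $K>k^2$ this bound is trivial. Q.E.D.

## Conclusion

With blocks admitted as factors, sequential extraction competes with the best simultaneous fit on every similarity matrix. For fixed accuracy, the number of exact steps is at most of order
$$m\log m\cdot\min(m\log m,\log N).$$
For QFA-0 and QFA-1 with $N\ge m^2$, explaining even half of the variance of an exact $m$-cluster model can require a number of steps of order
$$\frac m{\log m}\cdot\min\left(\frac m{\log m},\log N\right).$$
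When $N$ is at least exponential in $m/\log m$, refitting the weights does not remove this cost. The additional factor of about $\min(m,\log N)$ is the price of cancellation among signed weights.

Several questions are not settled here. The two bounds differ by at most a factor of order $\log^4m$, and we have not determined the best dependence on $\varepsilon$. The lower bound for QFA-2 is proved only for exponentially large $N$. We also do not know whether $M(b)=O(b)$, which would remove the last factor in Theorem 7.

## References

ARABIE, P., and CARROLL, J. D. (1980), "MAPCLUS: A Mathematical Programming Approach to Fitting the ADCLUS Model," *Psychometrika, 45*, 211-235.

BARRON, A. R., COHEN, A., DAHMEN, W., and DeVORE, R. A. (2008), "Approximation and Learning by Greedy Algorithms," *Annals of Statistics, 36*, 64-94.

BILU, Y., and LINIAL, N. (2006), "Lifts, Discrepancy and Nearly Optimal Spectral Gap," *Combinatorica, 26*, 495-519.

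BODWIN, G., and VEMPALA, S. (2019), "A Unified View of Graph Regularity via Matrix Decompositions," arXiv:1911.11868.

BOLLOBÁS, B., and NIKIFOROV, V. (2004), "Hermitian Matrices and Graphs: Singular Values and Discrepancy," *Discrete Mathematics, 285*, 17-32.

COHEN, M. B., MUSCO, C., and PACHOCKI, J. (2016), "Online Row Sampling," in *Proceedings of APPROX/RANDOM 2016*.

COOK, S. A. (1966), *On the Minimum Computation Time of Functions*, Ph.D. thesis, Harvard University.

DAS, A., and KEMPE, D. (2011), "Submodular Meets Spectral: Greedy Algorithms for Subset Selection, Sparse Approximation and Dictionary Selection," in *Proceedings of ICML 2011*.

DEPRIL, D., VAN MECHELEN, I., and MIRKIN, B. (2008), "Algorithms for Additive Clustering of Rectangular Data Tables," *Computational Statistics & Data Analysis, 52*, 4923-4938.

DESHPANDE, A., KANNAN, R., and SRIVASTAVA, N. (2012), "Zero-One Rounding of Singular Vectors," in *Proceedings of ICALP 2012*.

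DeVORE, R. A., and TEMLYAKOV, V. N. (1996), "Some Remarks on Greedy Algorithms," *Advances in Computational Mathematics, 5*, 173-187.

FRIEZE, A., and KANNAN, R. (1999), "Quick Approximation to Matrices and Applications," *Combinatorica, 19*, 175-220.

HAMBARDZUMYAN, L., LOVETT, S., and SHIRLEY, M. (2025), "The Log-Rank Conjecture: New Equivalent Formulations," arXiv:2510.02583.

HANSEN, P., JAUMARD, B., and MEYER, C. (2000), "Exact Sequential Algorithms for Additive Clustering," *Les Cahiers du GERAD*, G-2000-06.

HÅSTAD, J. (1994), "On the Size of Weights for Threshold Gates," *SIAM Journal on Discrete Mathematics, 7*, 484-492.

LINDSTRÖM, B. (1965), "On a Combinatorial Problem in Number Theory," *Canadian Mathematical Bulletin, 8*, 477-490.

MIRKIN, B. G. (1987), "Additive Clustering and Qualitative Factor Analysis Methods for Similarity Matrices," *Journal of Classification, 4*, 7-31.

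MIRKIN, B. G. (1990), "A Sequential Fitting Procedure for Linear Data Analysis Models," *Journal of Classification, 7*, 167-195.

NESTEROV, Yu. (1998), "Semidefinite Relaxation and Nonconvex Quadratic Optimization," *Optimization Methods and Software, 9*, 141-160.

NIKIFOROV, V. (2009), "Cut-Norms and Spectra of Matrices," arXiv:0912.0336.

RADZIK, T. (1998), "Fractional Combinatorial Optimization," in *Handbook of Combinatorial Optimization*, Vol. 1, eds. D.-Z. Du and P. M. Pardalos, Boston: Kluwer.

SHEPARD, R. N., and ARABIE, P. (1979), "Additive Clustering: Representation of Similarities as Combinations of Discrete Overlapping Properties," *Psychological Review, 86*, 87-123.

TOOM, A. L. (1963), "The Complexity of a Scheme of Functional Elements Realizing the Multiplication of Integers," *Doklady Akademii Nauk SSSR, 150*, 496-498 (in Russian).

TROPP, J. A. (2004), "Greed Is Good: Algorithmic Results for Sparse Approximation," *IEEE Transactions on Information Theory, 50*, 2231-2242.

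WOODRUFF, D. P., and YASUDA, T. (2022), "High-Dimensional Geometric Streaming in Polynomial Space," in *Proceedings of FOCS 2022*.
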